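\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[SHARP LIMITS TO VISCOSITY SELECTION]{SHARP LIMITS TO VISCOSITY SELECTION FOR THE EXPLICIT REGULARIZED NEWTON ALGORITHM IN INFINITE DIMENSION}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\Phi$ be a convex $C^{2}$ function on an infinite-dimensional real Hilbert space, which has a minimizer and satisfies $\nabla^{2}\Phi\leq LI$. Given $\lambda>0$, a step $0<h<2\lambda/L$, and a positive nonincreasing control $\eps_{n}\to0$, we consider the explicit regularized Newton algorithm
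\[
\left(\lambda I+\nabla^{2}\Phi(x_{n})\right)(x_{n+1}-x_{n})+h\left(\nabla\Phi(x_{n})+\eps_{n}x_{n}\right)=0.
\]
In continuous time, every vanishing nonintegrable control selects the minimizer of least norm. We construct two examples showing that the algorithm does not inherit this property, and we prove matching convergence theorems. First, a concave modulus of continuity $\omega$ for the Hessian guarantees selection for all nonsummable controls if and only if $\int_{0}^{1}\omega(s)^{2}\,ds/s<+\infty$. When the integral diverges, an orbit can converge strongly to a wrong minimizer. Second, when no modulus is prescribed, the condition $\limsup h^{-1}(1/\eps_{n+1}-1/\eps_{n})\leq k$ guarantees selection if and only if $k(\sqrt{\lambda+L}-\sqrt{\lambda})^{2}<4$. Otherwise an orbit can be unbounded, even for a $C^{\infty}$ function satisfying the Attouch--Czarnecki integrability condition.
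\end{abstract}

\maketitle

\section{Introduction}

In what follows $\HH$ denotes a real Hilbert space, $\ip{\cdot}{\cdot}$ its scalar product, and $\Phi$ a closed convex proper function on $\HH$ with $\min\Phi=0$. We write $C=\argmin\Phi$, and $x^{*}$ for the element of least norm of $C$.

We begin with what is known in continuous time. Fix $\lambda>0$ and put $\mu=1/\lambda$. Abbas \cite{Ab} added a vanishing Tikhonov term to the regularized Newton dynamic of Attouch and Svaiter \cite{AS}:
\begin{equation}\label{dyn}
v(t)\in\partial\Phi(x(t)),\qquad\lambda\dot{x}(t)+\dot{v}(t)+v(t)+\eps(t)x(t)=0.
\end{equation}
The analysis in \cite{Ab} rests on two hypotheses, which come from Attouch and Czarnecki \cite{AC}. Below, $\sigma_{C}$ is the support function of $C$, and $R(N_{C})$ is the range of its normal cone mapping.
\begin{itemize}
\item[$(\HH_{1})_{\eps}$] For all $p\in R(N_{C})$, $\ \int_{0}^{+\infty}\big[\mu\Phi^{*}(\eps(t)p/\mu)-\sigma_{C}(\eps(t)p)+\frac{1}{2}\|\eps(t)p\|^{2}\big]dt<+\infty$.
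\item[$(\HH_{2})_{\eps}$] The function $\eps(\cdot)$ is $C^{1}$, Lipschitz, nonincreasing and nonintegrable, tends to $0$, and satisfies $-k\eps^{2}\leq\dot{\eps}$ for some $k\geq0$.
\end{itemize}
Under these hypotheses, $x(t)$ converges weakly to $x^{*}$ if $\Phi(0)<+\infty$, and strongly if $\nabla\Phi$ is $L$-Lipschitz with $L<\lambda$ \cite[Theorems 3.2 and 3.3]{Ab}. In fact, a change of time reduces \eqref{dyn} to a system studied by Cominetti, Peypouquet and Sorin \cite{CPS}. It follows that $\eps(t)\to0$ and $\int_{0}^{+\infty}\eps=+\infty$ already imply strong convergence (Remark \ref{rem:cont}). So in continuous time neither the regularity of $\Phi$ nor the constant $k$ plays any role.

The first question left open in \cite{Ab} concerns discrete versions of this selection property. For smooth $\Phi$ one has $\dot{v}=\nabla^{2}\Phi(x)\dot{x}$, and the explicit Euler scheme for \eqref{dyn} is the regularized Newton algorithm
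\begin{equation}\label{RNA}
\left(\lambda I+\nabla^{2}\Phi(x_{n})\right)(x_{n+1}-x_{n})+h\left(\nabla\Phi(x_{n})+\eps_{n}x_{n}\right)=0.\tag{RNA}
\end{equation}
We show that the results of \cite{Ab} do not extend to \eqref{RNA}, however small the step is, and we locate the two thresholds at which they break down. We assume that $\Phi$ is $C^{2}$, that $\nabla^{2}\Phi\leq LI$ with $hL<2\lambda$, and that $\eps_{n}>0$ is nonincreasing and tends to $0$. The convergence theorems hold in every Hilbert space. The examples are built in infinite dimension, and they depend on $\lambda$, $L$, $h$ and the control.

The first threshold concerns the modulus of continuity $\omega$ of the Hessian, which we take concave. If
\begin{equation}\label{dini}
\int_{0}^{1}\omega(s)^{2}\,\frac{ds}{s}<+\infty,
\end{equation}
then $x_{n}\to x^{*}$ strongly whenever $\sum\eps_{n}=+\infty$ (Theorem \ref{thm:mod}). For every $\omega$ violating \eqref{dini}, we construct a function with this modulus, a nonsummable control, and an orbit which converges strongly to a minimizer different from $x^{*}$ (Theorem \ref{thm:wrong} and Corollary \ref{cor:dini}).

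The second threshold concerns the constant $k$ in $(\HH_{2})_{\eps}$, whose discrete counterpart is
\[
k(\eps)=\limsup_{n\to+\infty}\frac{1}{h}\Big(\frac{1}{\eps_{n+1}}-\frac{1}{\eps_{n}}\Big).
\]
If the Hessian is uniformly continuous, $k(\eps)<+\infty$ is enough for selection. If it is only continuous and bounded by $L$, selection holds when
\begin{equation}\label{threshold}
k(\eps)<\frac{4}{(\sqrt{\lambda+L}-\sqrt{\lambda})^{2}}
\end{equation}
(Theorem \ref{thm:const}). Neither the constant nor the strict inequality can be improved (Theorem \ref{thm:unb} and Corollary \ref{cor:const}). In particular there are data satisfying every assumption of \cite[Theorem 3.3]{Ab}, with $\Phi$ of class $C^{\infty}$, for which \eqref{RNA} has an unbounded orbit.

Here is the idea behind the examples. The dynamic \eqref{dyn} integrates the Hessian along the trajectory, whereas the algorithm only samples it. Curvature concentrated near the iterates has almost no effect on the gradient, but it deflects each step. Along a path of infinite length, these deflections can outweigh the Tikhonov term. We therefore choose the orbit first, and then build a convex function with the Hessians which that orbit requires.

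Among related works, \cite{AB}, \cite{BoCs} and \cite{BN} deal with continuous time: respectively the lack of strong convergence for \eqref{dyn} with $\eps=0$, Levenberg--Marquardt dynamics with a penalty term, and Tikhonov regularized monotone flows. The proximal discretization in \cite{AA} and the Tikhonov regularized splitting methods in \cite{BCM} never evaluate a Hessian, so the obstruction found here does not concern them. In the Newton methods of \cite{HR} for ill-posed equations, the damping is the vanishing Tikhonov parameter itself. The method of \cite{Mi} has no Tikhonov term, and is analyzed for Lipschitz Hessians. The closest discrete work that we know is that of Yousefian, Nedi\'c and Shanbhag \cite{YNS}. They study quasi-Newton iterations of the form \eqref{RNA} in finite dimension, and obtain convergence and rates for the objective values. We are not aware of an earlier counterexample to selection for \eqref{RNA} with a nonsummable control, or of an earlier occurrence of \eqref{dini} or \eqref{threshold} in this problem.

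Two devices in our constructions are borrowed. Prescribing derivatives along a chosen sequence and then interpolating is the method of Cartis, Gould and Toint \cite{CGT}; see Bolte and Pauwels \cite{BP} for smooth convex counterexamples. Letting an orbit turn through infinitely many directions goes back to Baillon \cite{Ba}. We do this along the Gaussian curve, which Bauschke and Tung \cite{BT} used for firmly nonexpansive mappings.

Section \ref{sec:step} contains the estimates for one step of the algorithm. The convergence theorems are proved in Section \ref{sec:conv}, and the two examples, which are our main results, are given in Section \ref{sec:ex}. We end with the cases that remain open.

\section{Orbits of the Algorithm and Descent Estimates}\label{sec:step}

\subsection{Definition of orbits and controls}

We fix positive numbers $\lambda,L,h$ with $hL<2\lambda$, and set
\[
m=\sqrt{\lambda(\lambda+L)},\qquad D=(\sqrt{\lambda+L}-\sqrt{\lambda})^{2}=2\lambda+L-2m=\frac{(m-\lambda)^{2}}{\lambda}.
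\]
The letters $c,K$ denote positive constants, independent of the running indices, which may change from line to line. We write $p\otimes p$ for the operator $x\mapsto\ip{p}{x}p$.

\begin{defn}
The class $\FF_{L}$ consists of the convex $C^{2}$ functions $\Phi:\HH\to\R$ with $\nabla^{2}\Phi\leq LI$ and $\min\Phi=0$. A \emph{modulus} is a continuous concave nondecreasing function $\omega:\R_{+}\to\R_{+}$ which vanishes exactly at $0$. The class $\FF_{L,\omega}$ consists of those $\Phi\in\FF_{L}$ for which
\[
\|\nabla^{2}\Phi(x)-\nabla^{2}\Phi(x')\|\leq\omega(\|x-x'\|)\qquad\text{for all }x,x'\in\HH.
\]
\end{defn}

By concavity,
\begin{equation}\label{concave}
\omega(ts)\leq\max(1,t)\,\omega(s)\qquad(s,t\geq0).
\end{equation}

\begin{defn}
A \emph{control} is a positive nonincreasing sequence $(\eps_{n})_{n\geq1}$ with limit $0$. It is \emph{slow} if $\sum\eps_{n}=+\infty$. An \emph{orbit} is a sequence $(x_{n})_{n\geq n_{0}}$ satisfying \eqref{RNA}, for some initial index $n_{0}\geq1$.
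\end{defn}

Each initial point $x_{n_{0}}$ generates a unique orbit. A control with $k(\eps)<+\infty$ is slow. If $\eps(\cdot)$ satisfies $(\HH_{2})_{\eps}$, then $\eps_{n}=\eps(nh)$ is a control with $k(\eps)\leq k$. Our examples start at a large index $n_{0}$. Shifting the control makes them start at index $1$, and changes neither slowness nor $k(\eps)$.

\begin{rem}\label{rem:cont}
Let us justify the assertion made above about \eqref{dyn}. Suppose that $\eps(\cdot)\geq0$ is locally integrable, tends to $0$, and is not integrable. Let $\Phi_{\mu}$ be the Moreau envelope of $\Phi$. By \cite[Theorem 2.1]{Ab} and the identity $\prox_{\mu\Phi}=I-\mu\nabla\Phi_{\mu}$, the function $y=x+\mu v$ satisfies
\[
\dot{y}+(1-\mu\eps)\,\mu\nabla\Phi_{\mu}(y)+\mu\eps y=0.
\]
For large $t$, take $\int(1-\mu\eps)\,dt$ as the new time. We get the gradient flow of $\mu\Phi_{\mu}$ with the Tikhonov coefficient $\mu\eps/(1-\mu\eps)$, which again tends to $0$ and is not integrable. By \cite[Theorem 2]{CPS}, such a flow converges strongly to the minimizer of least norm. Hence $y(t)\to x^{*}$, and $x(t)=\prox_{\mu\Phi}y(t)\to x^{*}$.
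\end{rem}

\subsection{Formulation of a step as a quadratic inequality}

For all $y,d\in\HH$, expanding both sides gives
\begin{equation}\label{ball}
\|y-\lambda d\|^{2}-L\ip{y-\lambda d}{d}=\|y-md\|^{2}-D\ip{y}{d}.
\end{equation}

\begin{lem}\label{lem:ball}
i) If $H$ is self-adjoint, $0\leq H\leq LI$, and $y=(\lambda I+H)d$, then $\|y-md\|^{2}\leq D\ip{y}{d}$.

ii) If $M>0$ and $\|r\|^{2}<M\ip{r}{d}$, then $r=t(p\otimes p)d$, where $p=r/\|r\|$ and $0<t<M$.
\end{lem}

\begin{proof}
For i), combine $\|Hd\|^{2}\leq L\ip{Hd}{d}$ with \eqref{ball}. For ii), take $t=\|r\|^{2}/\ip{r}{d}$.
\end{proof}

\subsection{Descent estimates}

Until the end of Section \ref{sec:conv}, $(x_{n})$ is an orbit for some $\Phi\in\FF_{L}$ and some control. We put $\Theta_{n}=\Phi+\frac{\eps_{n}}{2}\|\cdot\|^{2}$, $r_{n}=\|x_{n}-x^{*}\|$, and
\[
d_{n}=x_{n+1}-x_{n},\quad w_{n}=\nabla\Theta_{n}(x_{n}),\quad w_{n}^{+}=\nabla\Theta_{n}(x_{n+1}),\quad\Delta_{n}=\Theta_{n}(x_{n})-\Theta_{n}(x_{n+1}).
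\]

\begin{lem}\label{lem:descent}
There is $c_{1}>0$ such that $\Delta_{n}\geq c_{1}\|d_{n}\|^{2}$ for large $n$. Moreover
\[
\sum\left(\|d_{n}\|^{2}+\|w_{n}\|^{2}+\|w_{n}^{+}\|^{2}\right)<+\infty,\qquad\sup_{n}\eps_{n}\|x_{n}\|^{2}<+\infty,\qquad\nabla\Phi(x_{n})\to0.
\]
\end{lem}

\begin{proof}
Since $\nabla\Theta_{n}$ is $(L+\eps_{n})$-Lipschitz, \eqref{RNA} gives
\[
\Delta_{n}\geq-\ip{w_{n}}{d_{n}}-\frac{L+\eps_{n}}{2}\|d_{n}\|^{2}\geq\Big(\frac{\lambda}{h}-\frac{L+\eps_{n}}{2}\Big)\|d_{n}\|^{2}.
\]
This proves the first assertion. For large $n$ we thus have $0\leq\Theta_{n+1}(x_{n+1})\leq\Theta_{n}(x_{n})-c_{1}\|d_{n}\|^{2}$. Hence $\sum\|d_{n}\|^{2}$ converges, and $\eps_{n}\|x_{n}\|^{2}$ is bounded. Finally $\|w_{n}\|+\|w_{n}^{+}\|\leq K\|d_{n}\|$, and $\nabla\Phi(x_{n})=w_{n}-\eps_{n}x_{n}\to0$.
\end{proof}

The next inequality is the reason why \eqref{threshold} is valid in the whole range $hL<2\lambda$.

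\begin{lem}\label{lem:key}
Let $\gamma_{0}=h(m-\lambda)/(2\lambda)$. For large $n$,
\[
\|md_{n}+hw_{n}-\gamma_{0}(w_{n}^{+}-w_{n})\|^{2}\leq hD\Delta_{n}+h\gamma_{0}\left(\|w_{n}\|^{2}-\|w_{n}^{+}\|^{2}\right).
\]
\end{lem}

\begin{proof}
Drop the index $n$ and put $u=w^{+}-w$. For large $n$ the gradient of the convex function $\Theta_{n}$ is $(2\lambda/h)$-Lipschitz. The standard inequalities for such functions \cite[Theorem 18.15]{BC} give
\[
\Delta\geq-\ip{w^{+}}{d}+\frac{h}{4\lambda}\|u\|^{2},\qquad\ip{u}{d}\geq\frac{h}{2\lambda}\|u\|^{2}.
\]
By Lemma \ref{lem:ball} i) with $y=-hw$,
\[
\|md+hw\|^{2}\leq-hD\ip{w}{d}\leq hD\Big(\Delta+\ip{u}{d}-\frac{h}{4\lambda}\|u\|^{2}\Big).
\]
Since $-2\ip{w}{u}=\|w\|^{2}-\|w^{+}\|^{2}+\|u\|^{2}$, we obtain
\begin{align*}
\|md+hw-\gamma_{0}u\|^{2}\leq{}&hD\Delta+h\gamma_{0}(\|w\|^{2}-\|w^{+}\|^{2})\\
&+(hD-2\gamma_{0}m)\ip{u}{d}+\Big(\gamma_{0}^{2}+h\gamma_{0}-\frac{h^{2}D}{4\lambda}\Big)\|u\|^{2}.
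\end{align*}
Now $hD=2\gamma_{0}(m-\lambda)$ and $\gamma_{0}^{2}=h^{2}D/(4\lambda)$. So the second line equals $-2\gamma_{0}\lambda\ip{u}{d}+h\gamma_{0}\|u\|^{2}$, which is nonpositive.
\end{proof}

\section{Asymptotic analysis and selection properties}\label{sec:conv}

\subsection{Preliminary results}

In this subsection the control is slow.

\begin{defn}
A sequence $\alpha_{n}\geq0$ is \emph{negligible} if, for each $\eta>0$, there is $N$ such that
\[
\sum_{i=p}^{q}\alpha_{i}\leq\eta\Big(1+\sum_{i=p}^{q}\eps_{i}\Big)\qquad\text{whenever }q\geq p\geq N.
\]
\end{defn}

Nonnegative sequences which are summable or $o(\eps_{n})$ are negligible. Negligible sequences tend to $0$, and they form a convex cone.

\begin{lem}\label{lem:seq}
Let $(\alpha_{n})$ be negligible and $c>0$. Suppose that for large $n$
\[
V_{n}\geq-\tfrac{1}{2},\qquad V_{n+1}\leq V_{n}-c\eps_{n}V_{n}+\alpha_{n}(1+V_{n}).
\]
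Then $\limsup V_{n}\leq0$.
\end{lem}

\begin{proof}
The sequence $U_{n}=\log(1+V_{n})$ satisfies
\[
U_{n+1}-U_{n}\leq-c\eps_{n}(1-e^{-U_{n}})+\alpha_{n}\leq c\eps_{n}+\alpha_{n},
\]
and the last expression tends to $0$. Fix $\rho>0$, and put $c'=c(1-e^{-\rho})$ and $\eta=\min(\rho,c'/2)$. If $p$ is large and $U_{i}>\rho$ for $p\leq i\leq q$, then
\[
U_{q+1}\leq U_{p}+\rho-\frac{c'}{2}\sum_{i=p}^{q}\eps_{i}.
\]
As the control is slow, $U_{n}\leq\rho$ for infinitely many $n$. Every sufficiently late excursion above $\rho$ starts at a value at most $2\rho$, and so never exceeds $3\rho$. Thus $\limsup U_{n}\leq3\rho$, where $\rho>0$ is arbitrary.
\end{proof}

Both convergence theorems will follow from one Lyapunov argument.

\begin{lem}\label{lem:lyap}
Let $a>0$, $b\geq0$, $\gamma\in\R$ and $0<\vartheta<1$. Let $(T_{n})$ be a positive sequence, and put
\[
S_{n}=T_{n}\eps_{n},\qquad e_{n}=ad_{n}+hw_{n}+\gamma(w_{n}^{+}-w_{n}),\qquad\widetilde{\Delta}_{n}=\Delta_{n}+b(\|w_{n}\|^{2}-\|w_{n}^{+}\|^{2}).
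\]
Suppose that $(S_{n})$ is bounded. Suppose also that, for large $n$, we have $0\leq T_{n+1}-T_{n}\leq\vartheta h$ and
\begin{equation}\label{crit}
\ip{e_{n}}{x_{n}-x^{*}}-T_{n+1}\widetilde{\Delta}_{n}+\tfrac{1}{2}(S_{n+1}-S_{n})r_{n}^{2}\leq(\vartheta h\eps_{n}+\alpha_{n})r_{n}^{2},
\end{equation}
with $(\alpha_{n})$ negligible. Then $x_{n}\to x^{*}$ strongly.
\end{lem}

\begin{proof}
The orbit is not yet known to be bounded, so we measure errors against $1+r_{n}^{2}$. We write $o_{n}$ for any quantity which is $o(1+r_{n}^{2})$. We write $\Er_{n}$ for any quantity such that $|\Er_{n}|/(1+r_{n}^{2})$ is negligible.

(a) Put $\delta_{n}=\eps_{n}-\eps_{n+1}\geq0$ and $\tau_{n}=T_{n+1}-T_{n}$. Then
\begin{equation}\label{Sn}
S_{n+1}-S_{n}=\tau_{n}\eps_{n}-T_{n+1}\delta_{n}.
\end{equation}
Hence $\sum_{i=p}^{q}T_{i+1}\delta_{i}\leq\sup_{n}S_{n}+h\sum_{i=p}^{q}\eps_{i}$ for large $p$. It follows that $\eps_{n}o_{n}$, $T_{n+1}\delta_{n}o_{n}$ and $(S_{n+1}-S_{n})o_{n}$ are all of the form $\Er_{n}$.

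Let $\pi_{n}=\max(0,\ip{x^{*}}{x_{n}-x^{*}})$. We claim that $\ip{x^{*}}{x_{n}-x^{*}}=\pi_{n}+o_{n}$. Otherwise $\ip{x^{*}}{x_{n}-x^{*}}\leq-c(1+r_{n}^{2})$ along a subsequence. This subsequence is bounded, so it has a weak cluster point $\bar{x}$. Since $\nabla\Phi(x_{n})\to0$, we have $\bar{x}\in C$. Then $\ip{x^{*}}{\bar{x}-x^{*}}\leq-c$ contradicts the definition of $x^{*}$.

By the claim and $d_{n}\to0$, the numbers $N_{n}=\frac{1}{2}(\|x_{n}\|^{2}-\|x^{*}\|^{2})$ satisfy
\[
N_{n}=\tfrac{1}{2}r_{n}^{2}+\pi_{n}+o_{n},\qquad N_{n+1}=N_{n}+o_{n}.
\]

(b) Define
\[
E_{n}=\frac{a}{2}r_{n}^{2}+\gamma\ip{w_{n}}{x_{n}-x^{*}},\qquad G_{n}=\Phi(x_{n})+\eps_{n}N_{n}+b\|w_{n}\|^{2},\qquad V_{n}=E_{n}+T_{n}G_{n}.
\]
Since $w_{n+1}=w_{n}^{+}-\delta_{n}x_{n+1}$,
\[
E_{n+1}-E_{n}=\ip{e_{n}-hw_{n}}{x_{n}-x^{*}}-\gamma\delta_{n}\ip{x_{n+1}}{x_{n}-x^{*}}+\frac{a}{2}\|d_{n}\|^{2}+\gamma\ip{w_{n+1}}{d_{n}}.
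\]
The last three terms are of the form $\Er_{n}$, by Lemma \ref{lem:descent} and $\sum\delta_{n}<+\infty$. Convexity gives $\ip{\nabla\Phi(x_{n})}{x_{n}-x^{*}}\geq\Phi(x_{n})$, and so
\begin{equation}\label{dE}
E_{n+1}-E_{n}\leq\ip{e_{n}}{x_{n}-x^{*}}-hZ_{n}+\Er_{n},\qquad Z_{n}:=\Phi(x_{n})+\eps_{n}(r_{n}^{2}+\pi_{n}).
\end{equation}
Next, $\|w_{n+1}\|^{2}-\|w_{n}^{+}\|^{2}=-\delta_{n}\ip{x_{n+1}}{w_{n+1}+w_{n}^{+}}=\delta_{n}o_{n}$. Hence
\[
G_{n+1}-G_{n}=-\widetilde{\Delta}_{n}-\delta_{n}N_{n}+\delta_{n}o_{n}.
\]
We multiply by $T_{n+1}$, add $\tau_{n}G_{n}$, and use \eqref{Sn}:
\begin{equation}\label{dG}
T_{n+1}G_{n+1}-T_{n}G_{n}=\tau_{n}\Phi(x_{n})+(S_{n+1}-S_{n})(\tfrac{1}{2}r_{n}^{2}+\pi_{n})-T_{n+1}\widetilde{\Delta}_{n}+\Er_{n}.
\end{equation}
Here $\tau_{n}\leq\vartheta h$ and $S_{n+1}-S_{n}\leq\vartheta h\eps_{n}$. Adding \eqref{dE} and \eqref{dG}, and using \eqref{crit}, we find
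\[
V_{n+1}-V_{n}\leq-(1-\vartheta)hZ_{n}+\Er_{n}.
\]

(c) Finally,
\[
V_{n}=\frac{a+S_{n}}{2}r_{n}^{2}+S_{n}\pi_{n}+T_{n}\Phi(x_{n})+bT_{n}\|w_{n}\|^{2}+o_{n}.
\]
On the one hand, this gives $V_{n}\geq\frac{a}{4}r_{n}^{2}-o(1)$, and so $1+r_{n}^{2}\leq K(1+V_{n})$ for large $n$. On the other hand, it gives $\eps_{n}V_{n}\leq KZ_{n}+\Er_{n}$, because $(S_{n})$ is bounded and $\sum\|w_{n}\|^{2}<+\infty$. Lemma \ref{lem:seq} therefore applies. We get $\limsup V_{n}\leq0$, whence $r_{n}\to0$.
\end{proof}

\subsection{Selection with a bounded Hessian}

\begin{thm}\label{thm:const}
Let $hL<2\lambda$ and $\Phi\in\FF_{L}$. If the control satisfies $k(\eps)<4/D$, then every orbit of \eqref{RNA} converges strongly to $x^{*}$.
\end{thm}

\begin{proof}
Choose $k'$ with $k(\eps)<k'<4/D$, and then $\vartheta$ with $\max(k(\eps)/k',k'D/4)<\vartheta<1$. We use Lemma \ref{lem:lyap} with
\[
a=m,\qquad\gamma=-\gamma_{0},\qquad b=\gamma_{0}/D,\qquad T_{n}=\frac{1}{k'\eps_{n}}.
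\]
The sequence $(S_{n})$ is constant, and $0\leq T_{n+1}-T_{n}\leq\vartheta h$ for large $n$. Lemma \ref{lem:key} says that $\|e_{n}\|^{2}\leq hD\widetilde{\Delta}_{n}$. Hence
\[
\ip{e_{n}}{x_{n}-x^{*}}\leq\frac{T_{n+1}}{hD}\|e_{n}\|^{2}+\frac{hD}{4T_{n+1}}r_{n}^{2}\leq T_{n+1}\widetilde{\Delta}_{n}+\frac{k'D}{4}h\eps_{n}r_{n}^{2},
\]
which gives \eqref{crit} with $\alpha_{n}=0$.
\end{proof}

\subsection{Selection with a uniformly continuous Hessian}

\begin{thm}\label{thm:mod}
Let $hL<2\lambda$, let $\omega$ be a modulus, let $\Phi\in\FF_{L,\omega}$, and let the control be slow. Assume one of the following:

(i) $\int_{0}^{1}\omega(s)^{2}\,ds/s<+\infty$;

(ii) $k(\eps)<+\infty$;

(iii) $(n\eps_{n})$ is bounded, and $\omega(n^{-1/2})^{2}=o(n\eps_{n})$.

\noindent Then every orbit of \eqref{RNA} converges strongly to $x^{*}$.
\end{thm}

\begin{proof}
We use Lemma \ref{lem:lyap} with $a=\lambda$, $\gamma=1$, $b=0$, $\vartheta=\frac{1}{2}$, and
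\[
T_{n}=\min_{n_{0}\leq p\leq n}\Big(\frac{1}{\eps_{p}}+\frac{h}{2}(n-p)\Big),\qquad\text{so that}\qquad T_{n+1}=\min\Big(T_{n}+\frac{h}{2},\frac{1}{\eps_{n+1}}\Big).
\]
Then $S_{n}\leq1$, $0\leq T_{n+1}-T_{n}\leq h/2$, and $T_{n}\to+\infty$. By \eqref{Sn}, $S_{n+1}-S_{n}\leq h\eps_{n}/2$. If $p$ attains the minimum defining $T_{n}$, Lemma \ref{lem:descent} yields
\[
\|x_{n}\|^{2}\leq2\|x_{p}\|^{2}+2(n-p)\sum_{i}\|d_{i}\|^{2}\leq KT_{n}.
\]
Thus $r_{n}\leq K\sqrt{T_{n+1}}$.

By \eqref{RNA}, $e_{n}=w_{n}^{+}-w_{n}-\nabla^{2}\Phi(x_{n})d_{n}$, so $\|e_{n}\|\leq(\omega(\|d_{n}\|)+\eps_{n})\|d_{n}\|$. Put $\omega_{n}=\omega(T_{n+1}^{-1/2})$, which tends to $0$. By \eqref{concave}, $\omega(\|d_{n}\|)\leq\omega_{n}(1+\sqrt{T_{n+1}}\|d_{n}\|)$. For large $n$ we deduce
\begin{align*}
\|e_{n}\|r_{n}&\leq(\omega_{n}+\eps_{n})\|d_{n}\|r_{n}+K\omega_{n}T_{n+1}\|d_{n}\|^{2}\\
&\leq c_{1}T_{n+1}\|d_{n}\|^{2}+\frac{(\omega_{n}+\eps_{n})^{2}}{2c_{1}T_{n+1}}r_{n}^{2}.
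\end{align*}
Since $c_{1}\|d_{n}\|^{2}\leq\Delta_{n}$, condition \eqref{crit} holds as soon as $\omega_{n}^{2}/T_{n+1}$ is negligible. We check this in each case.

(i) If $T_{n+1}=1/\eps_{n+1}$, then $\omega_{n}^{2}/T_{n+1}\leq\omega_{n}^{2}\eps_{n}=o(\eps_{n})$. Otherwise $T_{n+1}=T_{n}+h/2$, and
\[
\frac{\omega_{n}^{2}}{T_{n+1}}\leq\frac{2}{h}\int_{T_{n}}^{T_{n+1}}\omega(t^{-1/2})^{2}\,\frac{dt}{t}.
\]
These integrals have a finite sum.

(ii) We have $1/\eps_{n}\leq1/\eps_{p}+K(n-p)$ for $p\leq n$. Hence $1/T_{n}\leq K\eps_{n}$, and $\omega_{n}^{2}/T_{n+1}=o(\eps_{n})$.

(iii) We have $T_{n}\geq cn$. By \eqref{concave}, $\omega_{n}^{2}/T_{n+1}\leq K\omega(n^{-1/2})^{2}/n=o(\eps_{n})$.
\end{proof}

\section{Failure of the viscosity selection principle}\label{sec:ex}

In this section $\HH$ is infinite-dimensional. We may assume that it is separable: in general, compose the function constructed below with the orthogonal projection onto a separable infinite-dimensional closed subspace.

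We use two auxiliary functions. The first is $\psi(s)=\sqrt{1+s^{2}}-1$. It satisfies $0\leq\psi(s)\leq|s|$, $|\psi'|\leq1$, $\psi'(0)=0$ and $0<\psi''\leq\psi''(0)=1$, and $\psi'''$ is bounded.

The second is a smoothed positive part $\chi$. It vanishes on $]-\infty,-1]$, and $\chi''$ is the probability density on $]-1,1[$ proportional to $\exp(-(1-s^{2})^{-1/2})$. Thus $\chi$ is convex and $C^{\infty}$, $0\leq\chi'\leq1$, and $\chi(s)=s$ for $s\geq1$. Bounding $\chi''$ from below on $[s/2-1,s-1]$ gives
\begin{equation}\label{chi}
\chi(s-1)\geq cs^{2}\exp(-\sqrt{2/s})\qquad(0<s\leq1).
\end{equation}

\subsection{Strong convergence to a wrong minimizer}

The following lemma changes the Hessian at one point, with a very small loss of convexity.

\begin{lem}\label{lem:bump}
There is an absolute constant $K_{0}$ with the following property. Given $\bar{x}\in\HH$, a unit vector $p$, and $0<\rho\leq R$, there is a $C^{\infty}$ function $\varphi$, supported in the closed ball of center $\bar{x}$ and radius $R$, such that
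\begin{gather*}
\varphi(\bar{x})=0,\qquad\nabla\varphi(\bar{x})=0,\qquad\nabla^{2}\varphi(\bar{x})=p\otimes p,\\
-K_{0}\frac{\rho}{R}I\leq\nabla^{2}\varphi\leq K_{0}I,\qquad\|\nabla^{3}\varphi\|\leq\frac{K_{0}}{\rho}.
\end{gather*}
\end{lem}

\begin{proof}
Fix a smooth function $\zeta_{0}:\R\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,+\infty[$. Take $\varphi=f\zeta$, where
\[
f(x)=\rho^{2}\psi(\ip{p}{x-\bar{x}}/\rho),\qquad\zeta(x)=\zeta_{0}(\|x-\bar{x}\|^{2}/R^{2}).
\]
On the ball we have $|f|\leq\rho R$, $\|\nabla f\|\leq\rho$, $0\leq\nabla^{2}f\leq I$, $\|\nabla^{3}f\|\leq K/\rho$, and $\|\nabla^{j}\zeta\|\leq KR^{-j}$ for $j\leq3$. The Leibniz rule gives $\|\nabla^{2}\varphi-\zeta\nabla^{2}f\|\leq K\rho/R$ and $\|\nabla^{3}\varphi\|\leq K/\rho$.
\end{proof}

\begin{thm}\label{thm:wrong}
Let $\HH$ be infinite-dimensional and $hL<2\lambda$. Let $\omega$ be a modulus, and let $(\eps_{n})$ be a control such that
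\begin{equation}\label{small}
n\eps_{n}=o\left(\omega(n^{-9})^{2}\right).
\end{equation}
Then there are $\Phi\in\FF_{L,\omega}$ with $x^{*}=0$, and an orbit of \eqref{RNA} which converges strongly to a minimizer of norm $1$.
\end{thm}

\begin{proof}
Let $(u_{j})_{j\geq0}$ be an orthonormal basis. Define a diagonal operator by $Au_{0}=0$ and $Au_{j}=L2^{-j}u_{j}$ for $j\geq1$. Put
\[
Q(x)=\tfrac{1}{2}\ip{Ax}{x},\qquad\theta_{n}=\frac{\omega(n^{-9})}{16K_{0}}.
\]
The function $\Phi$ will be a perturbation of $Q$, and the orbit will tend to $u_{0}$. The initial index $n_{0}$ will be taken large. None of the constants below depends on it.

\smallskip

(a) \emph{Choice of the orbit.} Put
\[
\Gamma_{n}=\prod_{l<n}(1+\eps_{l}),\qquad\beta_{j}=2^{j}\eps_{2^{j}},\qquad\iota_{j}=\beta_{j}/\theta_{2^{j}}^{2},\qquad\xi_{j}=\big(\iota_{j}^{1/2}\beta_{j}+j^{-2}\big)^{1/2}.
\]
By \eqref{small}, the sequences $\iota_{j}$, $\beta_{j}$ and $\xi_{j}$ tend to $0$. Moreover
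\begin{equation}\label{xi}
\xi_{j}\geq1/j,\qquad\beta_{j}\leq\iota_{j}^{1/4}\theta_{2^{j}}\xi_{j}.
\end{equation}
Since the control is nonincreasing, $1+\beta_{j}/2\leq\Gamma_{2^{j}}/\Gamma_{2^{j-1}}\leq e^{\beta_{j-1}}\leq K$. The lower bound gives $\beta_{j}\Gamma_{2^{j}}^{-2}\leq\Gamma_{2^{j-1}}^{-2}-\Gamma_{2^{j}}^{-2}$, and hence
\begin{equation}\label{tail}
\sum_{i>j}\xi_{i}^{2}\,\frac{\Gamma_{2^{j}}^{2}}{\Gamma_{2^{i}}^{2}}\leq\sup_{i>j}\iota_{i}^{1/2}+\frac{1}{j}\longrightarrow0\qquad(j\to+\infty).
\end{equation}
We may therefore define $x_{n}=u_{0}+z_{n}$, where
\[
z_{1}=\sum_{j\geq1}\frac{\xi_{j}}{\Gamma_{2^{j}}}u_{j},\qquad z_{n+1}=(1+\eps_{n})\Big(z_{n}-h\big((\lambda+\theta_{n})I+A\big)^{-1}Az_{n}\Big).
\]
We have $\ip{z_{n}}{u_{0}}=0$, and for $i\geq1$
\[
\ip{z_{n}}{u_{i}}=\xi_{i}\frac{\Gamma_{n}}{\Gamma_{2^{i}}}\prod_{l<n}\Big(1-\frac{hL2^{-i}}{\lambda+\theta_{l}+L2^{-i}}\Big).
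\]
The fractions in the product are at most $hL/(2\lambda)<1$. So for $n\geq2$ the product lies between $\exp(-Kn2^{-i})$ and $\exp(-cn2^{-i})$.

Let $2^{j}\leq n<2^{j+1}$, with $j\geq1$. Then
\[
\ip{z_{n}}{u_{j}}\geq c\xi_{j},\qquad0\leq\ip{z_{n}}{u_{i}}\leq\xi_{i}K^{j-i+1}\exp(-c2^{j-i})\quad(1\leq i\leq j).
\]
As $\xi_{i}\to0$, the sum of the squares of the coordinates $i\leq j$ tends to $0$, by dominated convergence in the variable $j-i$. The coordinates $i>j$ are controlled by \eqref{tail}. Thus $z_{n}\to0$, that is, $x_{n}\to u_{0}$ strongly. The same bounds give
\begin{equation}\label{Qn}
\frac{c}{n\log^{2}n}\leq Q(x_{n})\leq\frac{K}{n},\qquad\|Ax_{n}\|\geq\frac{c\xi_{j}}{n}\geq\frac{c}{n\log n}.
\end{equation}
By \eqref{concave}, $\theta_{2^{j}}\leq2^{9}\theta_{n}$. So \eqref{xi} and \eqref{Qn} imply $\eps_{n}\leq2^{-j}\beta_{j}=o(\theta_{n}\|Ax_{n}\|)$. The steps $d_{n}=x_{n+1}-x_{n}$ satisfy
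\begin{equation}\label{dn}
\big((\lambda+\theta_{n})I+A\big)d_{n}=-hAx_{n}+O(\eps_{n}).
\end{equation}
Hence $\|d_{n}\|$ is comparable to $\|Ax_{n}\|$ for large $n$, and
\begin{equation}\label{epsd}
\|d_{n}\|\geq\frac{c}{n\log n},\qquad\eps_{n}=o(\theta_{n}\|d_{n}\|).
\end{equation}

By \eqref{dn} and \eqref{epsd}, for large $n$,
\[
Q(x_{n+1})-Q(x_{n})=\ip{Ax_{n}}{d_{n}}+Q(d_{n})\leq-\Big(\frac{\lambda}{h}-\frac{L}{4}-o(1)\Big)\|d_{n}\|^{2}\leq-\frac{c}{(n\log n)^{2}}.
\]
Since $Q$ is Lipschitz on bounded sets, $\|x_{l}-x_{n}\|\geq c(n\log n)^{-2}$ for all $l>n$. Let $B_{n}$ be the closed ball of center $x_{n}$ and radius $n^{-3}$. For $n_{0}$ large, the balls $B_{n}$ with $n\geq n_{0}$ are pairwise disjoint, and $Q\geq Q(x_{n})/2>0$ on $B_{n}$.

\smallskip

(b) \emph{Adding strong convexity on the balls $B_{n}$.} Put $\kappa_{i}=i\log^{3}i$ and
\[
\Psi=\sum_{i\geq n_{0}}\theta_{i}i^{-5}\Psi_{i},\qquad\Psi_{i}(x)=\chi\left(\kappa_{i}Q(x)+\tfrac{1}{2}\|x-u_{0}\|^{2}-2\right).
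\]
Each $\Psi_{i}$ is convex and smooth, and vanishes near $0$ and near $u_{0}$. The argument of $\chi$ lies in $[-1,1]$ only if $\|x-u_{0}\|^{2}\leq6$. Therefore $\|\nabla^{2}\Psi_{i}\|\leq K\kappa_{i}^{2}$ and $\|\nabla^{3}\Psi_{i}\|\leq K\kappa_{i}^{3}$ on all of $\HH$. It follows that $\Psi$ is convex and $C^{2}$, and that $\Psi$ and $\nabla\Psi$ vanish at $0$ and $u_{0}$. Both the supremum norm and the Lipschitz constant of $\nabla^{2}\Psi$ are at most
\[
\eta:=K\sum_{i\geq n_{0}}i^{-2}\log^{9}i,
\]
which tends to $0$ as $n_{0}\to+\infty$. By \eqref{Qn}, for $n_{0}$ large we have $\kappa_{n}Q\geq3$ on $B_{n}$. Hence
\begin{equation}\label{strong}
\nabla^{2}\Psi\geq\theta_{n}n^{-5}I\quad\text{on }B_{n}\qquad(n\geq n_{0}).
\end{equation}

We may also assume that $\|z_{n}\|\leq1$ for $n\geq n_{0}$. Then $\Psi_{i}$ vanishes near $x_{n}$ unless $\kappa_{i}Q(x_{n})\geq\frac{1}{2}$. By \eqref{Qn}, for large $n$ this forces $i\geq n/\log^{4}n$. For such $i$, \eqref{concave} gives $\theta_{i}\leq\theta_{n}\log^{36}n$. Consequently
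\begin{equation}\label{Psi}
\|\nabla\Psi(x_{n})\|+\|\nabla^{2}\Psi(x_{n})\|\leq K\theta_{n}\log^{36}n\sum_{i\geq n/\log^{4}n}\frac{\log^{6}i}{i^{3}}\leq K\theta_{n}n^{-3/2}.
\end{equation}

\smallskip

(c) \emph{Correction of the Hessians.} The defect of $(x_{n})$ in the algorithm for $Q+\Psi$ is
\[
y_{n}=-h\big(Ax_{n}+\nabla\Psi(x_{n})+\eps_{n}x_{n}\big)-\big(\lambda I+A+\nabla^{2}\Psi(x_{n})\big)d_{n}.
\]
By \eqref{dn}, \eqref{Psi} and \eqref{epsd},
\[
\|y_{n}-\theta_{n}d_{n}\|\leq K(\eps_{n}+\theta_{n}n^{-3/2})<\theta_{n}\|d_{n}\|\qquad(n\geq n_{0}),
\]
provided $n_{0}$ is large. Squaring gives $\|y_{n}\|^{2}<2\theta_{n}\ip{y_{n}}{d_{n}}$. By Lemma \ref{lem:ball} ii), $y_{n}=t_{n}(p_{n}\otimes p_{n})d_{n}$, with $\|p_{n}\|=1$ and $0<t_{n}<2\theta_{n}$.

Let $\varphi_{n}$ be given by Lemma \ref{lem:bump} for $\bar{x}=x_{n}$, $p=p_{n}$, $R=n^{-3}$ and $\rho=n^{-9}$. Set
\[
\Phi=Q+\Psi+\sum_{n\geq n_{0}}t_{n}\varphi_{n}.
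\]
The supports are disjoint and $t_{n}\to0$, so the series converges uniformly together with its first two derivatives. Thus $\Phi$ is $C^{2}$. At $x_{n}$ the series has gradient $0$ and Hessian $t_{n}p_{n}\otimes p_{n}$. By the definition of $y_{n}$, the sequence $(x_{n})_{n\geq n_{0}}$ is an orbit of \eqref{RNA} for $\Phi$.

\smallskip

(d) \emph{The function $\Phi$ belongs to $\FF_{L,\omega}$.} On $B_{n}$ we have $t_{n}\nabla^{2}\varphi_{n}\geq-2K_{0}\theta_{n}n^{-6}I$. By \eqref{strong}, $\Phi$ is convex if $n_{0}\geq2K_{0}$. For $n_{0}$ large we also have $\nabla^{2}\Phi\leq(L/2+\eta+2K_{0}\theta_{n_{0}})I\leq LI$. The points $0$ and $u_{0}$ lie in none of the balls, so $\Phi$ and $\nabla\Phi$ vanish there. Both points are therefore minimizers, and $x^{*}=0$.

Finally let $\|x-x'\|=s$. By Lemma \ref{lem:bump} and \eqref{concave},
\[
t_{n}\|\nabla^{2}\varphi_{n}(x)-\nabla^{2}\varphi_{n}(x')\|\leq4K_{0}\theta_{n}\min(1,n^{9}s)\leq\tfrac{1}{4}\omega(s).
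\]
The left-hand side is nonzero for at most two indices $n$. The contribution of $\Psi$ is at most $2\eta\min(1,s)\leq2\eta\,\omega(s)/\omega(1)$, which is at most $\omega(s)/2$ for $n_{0}$ large. Hence $\nabla^{2}\Phi$ has modulus $\omega$.
\end{proof}

\begin{cor}\label{cor:dini}
Let $\HH$ be infinite-dimensional, let $hL<2\lambda$, and let $\omega$ be a modulus. The following are equivalent:

(i) $\int_{0}^{1}\omega(s)^{2}\,ds/s<+\infty$;

(ii) for every $\Phi\in\FF_{L,\omega}$ and every slow control, all orbits converge strongly to $x^{*}$;

(iii) for every $\Phi\in\FF_{L,\omega}$ and every slow control, all strongly convergent orbits have limit $x^{*}$.
\end{cor}

\begin{proof}
Theorem \ref{thm:mod} shows that (i) implies (ii), and clearly (ii) implies (iii). Suppose that (i) fails. Then the decreasing sequence $b_{n}=\omega(n^{-9})^{2}/n$ is not summable. The control $\eps_{n}=b_{n}/(b_{1}+\dots+b_{n})$ is slow by the Abel--Dini theorem, and it satisfies \eqref{small}. By Theorem \ref{thm:wrong}, (iii) fails.
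\end{proof}

\noindent\textbf{Example}: Let $\omega(s)=(\log\frac{1}{s})^{-\alpha}$ near $0$, with $\alpha>0$. Let $\eps_{n}=1/(n\log^{\beta}n)$ for large $n$, with $0<\beta\leq1$, so that the control is slow. If $2\alpha>\beta$, selection holds throughout $\FF_{L,\omega}$, by Theorem \ref{thm:mod} (iii). If $2\alpha<\beta$, it fails for some function of this class, by Theorem \ref{thm:wrong}.

\subsection{An unbounded orbit}

We turn to the optimality of Theorem \ref{thm:const}. We need an interpolation result which also provides enough growth around the solution set to verify $(\HH_{1})_{\eps}$.

\begin{lem}\label{lem:interp}
For $n\geq n_{0}\geq2$, let $a_{n},v_{n},p_{n}\in\HH$ and $\kappa_{n}>0$, with $v_{n}\neq0$ and $\|p_{n}\|=1$. Put $\ell_{n}(x)=\ip{v_{n}}{x}-\|v_{n}\|$. Assume that

(i) $v_{n}/\|v_{n}\|$ converges weakly to $0$;

(ii) for each $i$, $\ip{v_{i}}{a_{n}}\to0$ and $\ip{p_{i}}{a_{n}}\to0$ as $n\to+\infty$;

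(iii) $\ell_{n}(a_{n})>\max(0,\ell_{i}(a_{n}))$ for all $i\neq n$, and $\sup_{n}\ell_{n}(a_{n})<+\infty$.

\noindent Then there is a convex $C^{\infty}$ function $F\geq0$ such that
\[
F(0)=0,\qquad\nabla F(a_{n})=v_{n},\qquad\nabla^{2}F(a_{n})=\kappa_{n}p_{n}\otimes p_{n}.
\]
Moreover, if $C=F^{-1}(0)$ and $p\in R(N_{C})$, the function $\delta\mapsto F^{*}(\delta p)-\sigma_{C}(\delta p)$ is bounded on bounded subsets of $\R_{+}$, and is $O(\delta/\log^{2}\delta)$ as $\delta\to0^{+}$.
\end{lem}

\begin{proof}
(a) \emph{Construction.} For $\eta>0$ let $M_{\eta}(s,t)=s+\eta\chi((t-s)/\eta)$ be the usual regularized maximum. It is smooth, convex, and nondecreasing in each variable. It equals $\max(s,t)$ when $|s-t|\geq\eta$, and $s\leq M_{\eta}(s,t)\leq\max(s,t+\eta)$. Starting from $F_{n_{0}-1}=0$, define
\[
f_{i}(x)=\ell_{i}(x)+\kappa_{i}\rho_{i}^{2}\,\psi(\ip{p_{i}}{x-a_{i}}/\rho_{i}),\qquad F_{i}=M_{\eta_{i}}(F_{i-1},f_{i}).
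\]
The numbers $\rho_{i},\eta_{i}>0$ are chosen inductively, so small that
\begin{align}
&f_{i}(a_{n})+\eta_{i}<\ell_{n}(a_{n})\qquad\text{for all }n\neq i,\label{I1}\\
&f_{i}(x)+\eta_{i}\leq\ell_{i}(x)+\|v_{i}\|(1+\|x\|)/i\qquad\text{for all }x\in\HH,\label{I2}\\
&F_{i-1}(a_{i})+\eta_{i}<\ell_{i}(a_{i}).\label{I3}
\end{align}
Let us see that this is possible. We have $0\leq f_{i}(x)-\ell_{i}(x)\leq\kappa_{i}\rho_{i}|\ip{p_{i}}{x-a_{i}}|$, which takes care of \eqref{I2}. By (ii) and (iii), $\inf_{n\neq i}(\ell_{n}(a_{n})-\ell_{i}(a_{n}))>0$ and $\sup_{n}|\ip{p_{i}}{a_{n}-a_{i}}|<+\infty$, which takes care of \eqref{I1}. Finally $F_{i-1}\leq\max(0,\max_{l<i}(f_{l}+\eta_{l}))$. So (iii) and the earlier instances of \eqref{I1} give $F_{i-1}(a_{i})<\ell_{i}(a_{i})$, and \eqref{I3} can be met.

Fix $x\in\HH$. For $\|x'-x\|\leq\frac{1}{2}$, inequality \eqref{I2} gives
\begin{equation}\label{locfin}
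f_{i}(x')+\eta_{i}\leq\|v_{i}\|\Big(\frac{\ip{v_{i}}{x}}{\|v_{i}\|}-\frac{1}{2}+\frac{2+\|x\|}{i}\Big).
\end{equation}
By (i), the right-hand side is negative for large $i$. Hence the nondecreasing sequence $(F_{i})$ is eventually constant on this ball. Its limit $F_{\infty}$ is thus convex, nonnegative and $C^{\infty}$.

By \eqref{I3}, $F_{n}=f_{n}$ near $a_{n}$. By \eqref{I1} and \eqref{locfin}, the later steps change nothing in some neighborhood of $a_{n}$. So $F_{\infty}=f_{n}$ near $a_{n}$, and $F_{\infty}$ has the required derivatives there. Furthermore $F_{\infty}\geq M_{\eta_{i}}(0,f_{i})=\eta_{i}\chi(f_{i}/\eta_{i})$ for each $i$. It follows that
\[
C:=F_{\infty}^{-1}(0)=\{x:\ f_{i}(x)+\eta_{i}\leq0\text{ for all }i\}.
\]
By \eqref{I2}, all these inequalities are strict at $x=0$.

Put $t_{0}=2+\sup_{n}\ell_{n}(a_{n})$ and $\Xi(t)=t+\chi(t-t_{0})^{2}$. The function $\Xi$ is smooth, convex, increasing and superlinear, and $\Xi(t)=t$ for $t\leq t_{0}-1$. Then $F=\Xi\circ F_{\infty}$ has zero set $C$, and it coincides with $F_{\infty}$ near each $a_{n}$.

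\smallskip

(b) \emph{Estimate of the conjugate.} The case $p=0$ is trivial. Let $0\neq p\in N_{C}(\bar{x})$. By \eqref{locfin}, near $\bar{x}$ the set $C$ is defined by finitely many smooth convex constraints, and $0$ is a Slater point for them. Hence $p$ is a nonnegative combination of the vectors $\nabla f_{i}(\bar{x})$, where $i$ ranges over the finite set $J$ of constraints active at $\bar{x}$. Given $x\in\HH$, let
\[
s=\max\Big(0,\ \max_{i\in J}\frac{f_{i}(x)+\eta_{i}}{\eta_{i}}\Big).
\]
Convexity of the $f_{i}$ gives $\ip{p}{x}-\sigma_{C}(p)=\ip{p}{x-\bar{x}}\leq Ks$, with $K$ independent of $x$. Also $F(x)\geq\zeta(s):=\Xi(\eta\chi(s-1))$, where $\eta=\min_{J}\eta_{i}$. Thus
\[
0\leq F^{*}(\delta p)-\sigma_{C}(\delta p)\leq\sup_{s\geq0}\left(K\delta s-\zeta(s)\right).
\]
The supremum is nondecreasing in $\delta$, and it is finite because $\zeta$ is superlinear. For small $\delta$, put $s_{0}=8/\log^{2}\delta$. By \eqref{chi}, $\zeta(s_{0})\geq cs_{0}^{2}\sqrt{\delta}\geq K\delta s_{0}$. As $\zeta$ is convex and $\zeta(0)=0$, we get $\zeta(s)\geq K\delta s$ for all $s\geq s_{0}$. So the supremum is at most $K\delta s_{0}$.
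\end{proof}

\begin{thm}\label{thm:unb}
Let $\HH$ be infinite-dimensional and $hL<2\lambda$. Let $(\eps_{n})$ be a control such that
\begin{equation}\label{sub}
\Big(\frac{D}{4}-nh\eps_{n}\Big)\log n\longrightarrow+\infty.
\end{equation}
Then there are $\Phi\in\FF_{L}$ of class $C^{\infty}$ with $x^{*}=0$, and an orbit of \eqref{RNA} with $\|x_{n}\|\sim\log n$. Moreover, $\Phi$ satisfies $(\HH_{1})_{\eps}$ for every continuous function $\eps:\R_{+}\to\R_{+}$ with $\eps(t)=O(1/t)$ as $t\to+\infty$.
\end{thm}

\begin{proof}
(a) \emph{Choice of the orbit.} Identify $\HH$ with $L^{2}(\R)$. Put $\phi=D/4$ and $\nu=\sqrt{\phi/m}$. Let $g(s)\in L^{2}(\R)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-\nu s)^{2}}$. The curve $g$ is smooth with bounded derivatives, and $g(s)$, $g'(s)$ tend weakly to $0$ as $s\to+\infty$. We have
\begin{equation}\label{gauss}
\ip{g(s)}{g(t)}=e^{-\nu^{2}(t-s)^{2}/2},\qquad\ip{g'(s)}{g(t)}=\nu^{2}(t-s)e^{-\nu^{2}(t-s)^{2}/2}.
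\end{equation}
In particular $\|g\|=1$, $\|g'\|=\nu$, and $g(s)\perp g'(s)$.

For $s>2$ define
\[
W(s)=\frac{\phi}{h}se^{-s},\qquad v(s)=W(s)g(s)+\nu^{-2}W'(s)g'(s)=W(s)\Big(g(s)-\frac{1-1/s}{\nu^{2}}g'(s)\Big).
\]
The curves $v$ and $v/\|v\|$ are bounded, with bounded derivatives. The function $W$ is positive and strictly convex on $]2,+\infty[$. So \eqref{gauss} gives, for $s,t>2$,
\begin{equation}\label{support}
\ip{v(s)}{g(t)}=\big(W(s)+W'(s)(t-s)\big)e^{-\nu^{2}(t-s)^{2}/2}\leq W(t),
\end{equation}
with equality if and only if $s=t$. For $n\geq8$ put
\[
s_{n}=\log n,\qquad v_{n}=v(s_{n}),\qquad a_{n}=s_{n}g(s_{n})+\frac{v_{n}}{\|v_{n}\|},\qquad x_{n}=a_{n}+\frac{v_{n}}{L}.
\]
Then $\|x_{n}\|=\log n+O(1)$.

\smallskip

(b) \emph{Choice of the Hessians.} Let $c_{n}=nh\eps_{n}$, which lies in $]0,\phi[$ for large $n$. Put $d_{n}=x_{n+1}-x_{n}$ and $y_{n}=-h(v_{n}+\eps_{n}x_{n})$. Since $s_{n+1}-s_{n}=1/n+O(n^{-2})$, $hW(s_{n})=\phi s_{n}/n$ and $\phi/\nu^{2}=m$, we find
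\begin{align*}
d_{n}&=\frac{s_{n}}{n}\Big(g'(s_{n})+O(1/s_{n})\Big),\\
y_{n}&=\frac{s_{n}}{n}\Big(mg'(s_{n})-(\phi+c_{n})g(s_{n})+O(1/s_{n})\Big).
\end{align*}
As $Dm\nu^{2}=4\phi^{2}$, it follows that
\[
\frac{n^{2}}{s_{n}^{2}}\Big(\|y_{n}-md_{n}\|^{2}-D\ip{y_{n}}{d_{n}}\Big)=(\phi+c_{n})^{2}-4\phi^{2}+O(1/s_{n})\leq-3\phi(\phi-c_{n})+\frac{K}{\log n}.
\]
By \eqref{sub}, this is negative for all $n\geq n_{0}$, if $n_{0}$ is large. By \eqref{ball} and Lemma \ref{lem:ball} ii), there are a number $t_{n}\in\,]0,L[$ and a unit vector $p_{n}$, proportional to $y_{n}-\lambda d_{n}$, such that
\begin{equation}\label{want}
(\lambda I+t_{n}p_{n}\otimes p_{n})d_{n}=-h(v_{n}+\eps_{n}x_{n}).
\end{equation}

\smallskip

(c) \emph{Interpolation.} We apply Lemma \ref{lem:interp} with $\kappa_{n}=Lt_{n}/(L-t_{n})$. Condition (i) holds because $v_{n}/\|v_{n}\|$ is a combination of $g(s_{n})$ and $g'(s_{n})$ with bounded coefficients. Condition (ii) follows from (i) and \eqref{gauss}, because $v_{i}$ and $p_{i}$ are finite linear combinations of values of $g$ and $g'$. For (iii), the numbers $\ell_{n}(a_{n})=s_{n}W(s_{n})$ are positive and bounded. If $i\neq n$, the Cauchy--Schwarz inequality and \eqref{support} give
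\[
\ell_{i}(a_{n})\leq s_{n}\ip{v_{i}}{g(s_{n})}<s_{n}W(s_{n}).
\]

Let $F$ be the resulting function, and let $\Phi$ be its Moreau envelope
\[
\Phi(x)=\min_{u\in\HH}\Big(F(u)+\frac{L}{2}\|x-u\|^{2}\Big).
\]
It is convex and nonnegative, and its zero set is $C=F^{-1}(0)$, which contains $0$. Its gradient $\nabla\Phi=L(I-P)$ is $L$-Lipschitz, where $P=(I+\nabla F/L)^{-1}$. By the inverse function theorem $P$ is $C^{\infty}$, and hence so is $\Phi$. Since $x_{n}=a_{n}+\nabla F(a_{n})/L$, we have $Px_{n}=a_{n}$. Therefore
\[
\nabla\Phi(x_{n})=v_{n},\qquad\nabla^{2}\Phi(x_{n})=\frac{L\kappa_{n}}{L+\kappa_{n}}\,p_{n}\otimes p_{n}=t_{n}p_{n}\otimes p_{n}.
\]
By \eqref{want}, $(x_{n})_{n\geq n_{0}}$ is an orbit of \eqref{RNA}.

\smallskip

(d) \emph{The condition $(\HH_{1})_{\eps}$.} We have $\Phi^{*}=F^{*}+\|\cdot\|^{2}/(2L)$. With $\delta=\eps(t)/\mu$, the integrand in $(\HH_{1})_{\eps}$ is therefore $\mu\big(F^{*}(\delta p)-\sigma_{C}(\delta p)\big)+O(\delta^{2})$. By Lemma \ref{lem:interp} it is bounded, and it is $O(1/(t\log^{2}t))$ as $t\to+\infty$. So it is integrable.
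\end{proof}

\begin{cor}\label{cor:const}
Let $\HH$ be infinite-dimensional, let $hL<2\lambda$, and let $k\geq0$. The following are equivalent:

(i) $k(\sqrt{\lambda+L}-\sqrt{\lambda})^{2}<4$;

(ii) for every $\Phi\in\FF_{L}$ and every control with $k(\eps)\leq k$, all orbits converge strongly to $x^{*}$;

(iii) for every $\Phi\in\FF_{L}$ of class $C^{\infty}$ and every control with $k(\eps)\leq k$, all orbits are bounded.
\end{cor}

\begin{proof}
Theorem \ref{thm:const} shows that (i) implies (ii), and clearly (ii) implies (iii). Consider a control given for large $n$ by
\[
\eps_{n}=\frac{D}{4hn}\left(1-(\log n)^{-1/2}\right).
\]
It satisfies \eqref{sub}, and $k(\eps)=4/D$. By Theorem \ref{thm:unb}, (iii) fails for every $k\geq4/D$.
\end{proof}

\noindent\textbf{Example}: Take $L<\lambda$, $k>4/D$, and $\eps(t)=1/(k(1+t))$. Then $\dot{\eps}=-k\eps^{2}$, and $(\HH_{2})_{\eps}$ holds. For any $0<h<2\lambda/L$, the control $\eps_{n}=\eps(nh)$ satisfies $nh\eps_{n}\to1/k<D/4$, so Theorem \ref{thm:unb} applies. The function it provides meets all the assumptions of \cite[Theorem 3.3]{Ab}. Every trajectory of \eqref{dyn} then converges strongly to $0$, while the Euler scheme with step $h$ has an orbit which tends to infinity in norm.

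\section{Perspective}

The following cases are not decided by our results.

\begin{enumerate}
\item Both examples use infinitely many directions. In finite dimension, does every slow control select $x^{*}$ for every $\Phi\in\FF_{L}$?
\item Corollary \ref{cor:const} settles the class of all controls with $k(\eps)\leq4/D$, but not each of its members. The control $\eps_{n}=D/(4hn)$ is covered by neither Theorem \ref{thm:const} nor Theorem \ref{thm:unb}.
\item It would be useful to have a criterion for each individual pair formed by a modulus and a control. In the example following Corollary \ref{cor:dini}, the case $2\alpha=\beta$ remains open.
\end{enumerate}

\end{document}
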